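# A short proof of the risk bound for plug-in wavelet estimators of convolutions, under a corrected moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Chesneau and Navarro state a rate of convergence, over Besov balls, for the $m$-fold convolution of a wavelet hard thresholding estimator of a compactly supported function. We prove this rate by an elementary $\mathbb L_2$ argument that uses no general theorem on thresholding. The proof covers a larger range of Besov parameters and assumes moment bounds of order $4m$ on the coefficient estimators, together with the original deviation bound. The original statement assumes order $4m-4$, and we show that it is false in that form. Under that assumption we prove the bound with one additional term, which cannot be improved. The stated rates are recovered for bounded densities and, with smooth enough wavelets, for ordinary smooth deconvolution.

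**Keywords** Convolution powers · Plug-in estimator · Hard thresholding · Besov balls · Moment conditions.

**Mathematics Subject Classification** 62G07, 62G20.

## 1 Problem statement

Fix an integer $m\ge2$. Observations $Z_1,\dots,Z_n$ provide an estimator $\hat f$ of an unknown function $f$. The target and its plug-in estimator are

$$g=\bigstar_m f=\underbrace{f\star\dots\star f}_{m},\qquad \hat g=\bigstar_m\hat f. \tag{1}$$

When $f$ is a density, $g$ is the density of a sum of $m$ independent variables. Kernel methods for this case were studied by Frees (1994), Saavedra and Cao (2000), Schick and Wefelmeyer (2004) and Chesneau *et al.* (2013). The manuscript of Chesneau and Navarro, cited below as CN, takes for $\hat f$ a wavelet hard thresholding estimator. Its main result (CN, Theorem 3) is the bound

$$\mathbb E\|\hat g-g\|_2^2\le C\left(\frac{\ln n}{n}\right)^{2s/(2s+2\delta+1)} \tag{2}$$

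over Besov balls of smoothness $s$, where $\delta$ measures ill-posedness. The argument in CN, the only one known to us, passes through the $\mathbb L_4$ and $\mathbb L_{4m-4}$ risks of $\hat f$. These are handled by the thresholding theory of Kerkyacharian and Picard (2000), which rests on the unconditionality and the Temlyakov property of wavelet bases in $\mathbb L_p$.

Our proof needs only two moments of the single variable $D=\|\hat f-f\|_2^2$, since $\|\hat g-g\|_2^2\le C(D+D^m)$. By the Parseval identity, $D$ is a sum over coefficients. Its deterministic part is bounded by two geometric series, and its random part by the Hölder and Minkowski inequalities. These tools are classical for the $\mathbb L_2$ risk; see Donoho *et al.* (1996) and Delyon and Juditsky (1996). The simplification is that they suffice for $\hat g$ as well.

The statement of (CN, Theorem 3) requires a correction. Its printed hypotheses are weaker than those of the theorem invoked in its proof, and they do not imply (2). For $m=2$ they do not even force the risk to tend to zero. We prove (2) under the hypotheses that the original argument requires, and also under the printed ones with $4m-4$ moments replaced by $4m$. Under the printed hypotheses themselves, we determine for which $s$ the bound survives.

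Section 2 states two deterministic inequalities, and Section 3 the main theorem. Section 4 treats the density model and gives the counterexample. Section 5 treats deconvolution. All proofs are in Section 6.

## 2 Two general inequalities

Throughout, $\|\cdot\|_q$ is the norm of $\mathbb L_q(\mathbb R)$.

**Lemma 1** *For $u,v\in\mathbb L_1\cap\mathbb L_2$,*

$$\|\bigstar_m u-\bigstar_m v\|_2\le(\|u\|_1+\|v\|_1)^{m-1}\|u-v\|_2 .$$

*In particular, if $f,\hat f\in\mathbb L_2$ vanish outside an interval of length $L$ and $D=\|\hat f-f\|_2^2$, then*

$$\|\hat g-g\|_2^2\le D\left(2\|f\|_1+\sqrt{LD}\right)^{2m-2}. \tag{3}$$

The first inequality is obtained in CN by Fourier analysis, and their Theorem 1 follows by squaring and taking expectations. We derive it from Young's inequality.

**Lemma 2** *For real numbers $\beta$, $\xi$ and $\lambda>0$,*

$$\left((\beta+\xi)\mathbf 1_{\{|\beta+\xi|\ge\lambda\}}-\beta\right)^2\le\min(\beta^2,4\lambda^2)+9\xi^2\mathbf 1_{\{|\xi|\ge\lambda/2\}}.$$

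Inequalities of this form are well known; see Delyon and Juditsky (1996).

## 3 Wavelet estimators

Let $f\in\mathbb L_2$ vanish outside $[-T,T]$. Take Daubechies functions $\phi,\psi$, and write $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$. For a fixed coarse level $\tau\ge0$, consider the system

$$\{\phi_{\tau,k}:k\in\Lambda_\tau\}\cup\{\psi_{j,k}:j\ge\tau,\ k\in\Lambda_j\}.$$

One may either keep the functions on $\mathbb R$ whose supports meet $[-T,T]$, or use the boundary-corrected basis of Cohen *et al.* (1993), extended by zero. Theorem 1 uses only the following properties, common to both choices:

- the system is orthonormal and its closed span contains $f$;
- its elements vanish outside a fixed interval of length $L$ containing $[-T,T]$;
- $\operatorname{Card}\Lambda_j\le C2^j$.

Let $\alpha_{\tau,k}$ and $\beta_{j,k}$ be the coefficients of $f$. The Besov ball $B^s_{p,r}(M)$ is defined by requiring the sequence $2^{j(s+1/2-1/p)}(\sum_k|\beta_{j,k}|^p)^{1/p}$ to have $\ell_r$ norm at most $M$. For every $r\ge1$, this implies

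$$\Big(\sum_{k\in\Lambda_j}|\beta_{j,k}|^p\Big)^{1/p}\le M2^{-j(s+1/2-1/p)},\qquad j\ge\tau. \tag{4}$$

Given $\delta\ge0$, put

$$a_n=\frac{\ln n}{n},\qquad d=2\delta+1,\qquad\sigma_j=2^{\delta j}\sqrt{a_n}.$$

Let $j_1$ be the largest integer with $2^{dj_1}a_n\le1$. We take $n\ge3$ large enough that $j_1\ge\tau$. Then

$$2^j\sigma_j^2=2^{dj}a_n,\qquad\sum_{j=\tau}^{j_1}\sum_{k\in\Lambda_j}\sigma_j^2\le C. \tag{5}$$

The coefficient estimators are subject to two assumptions, with positive constants $\upsilon,\gamma,\kappa,C_0$. For all indices with $\tau\le j\le j_1$,

$$\mathbb E|\hat\alpha_{\tau,k}-\alpha_{\tau,k}|^\upsilon\le C_0\sigma_\tau^\upsilon,\qquad\mathbb E|\hat\beta_{j,k}-\beta_{j,k}|^\upsilon\le C_0\sigma_j^\upsilon, \tag{6}$$

$$\mathbb P\left(|\hat\beta_{j,k}-\beta_{j,k}|\ge\kappa\sigma_j/2\right)\le C_0a_n^\gamma. \tag{7}$$

The hypotheses printed in CN correspond to $(\upsilon,\gamma)=(4m-4,2)$. The estimator is the same as theirs:

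$$\hat f=\sum_{k\in\Lambda_\tau}\hat\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_{k\in\Lambda_j}\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\kappa\sigma_j\}}\psi_{j,k}. \tag{8}$$

**Theorem 1** *Let $f\in B^s_{p,r}(M)$ vanish outside $[-T,T]$, with $\|f\|_1\le C_0$, $r\ge1$ and*

$$\{p\ge2,\ s>0\}\quad\text{or}\quad\{1\le p<2,\ s\ge1/p,\ s>(2\delta+1)(1/p-1/2)\}. \tag{9}$$

*Assume (6) and (7) with $\upsilon\ge2m$. Then the estimator $\hat g$ given by (1) and (8) satisfies*

$$\mathbb E\|\hat g-g\|_2^2\le C\left(a_n^{2s/(2s+2\delta+1)}+a_n^{\gamma(1-2m/\upsilon)}\right), \tag{10}$$

*where $C$ depends only on $m,s,p,M,\delta,\upsilon,\gamma,\kappa,C_0$ and the wavelet system. In particular, (2) holds uniformly in $f$ in each of the following cases:*

1. *$\upsilon=\max(8,4m-4)$ and $\gamma=4$;*
2. *$\upsilon=4m$ and $\gamma=2$;*
3. *$\upsilon=4m-4$, $\gamma=2$ and $2s\le(m-2)(2\delta+1)$.*

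The conditions on $f$ are weaker than in CN. Their bound on $\int|f|^{4m-4}$ implies one on $\|f\|_1$. Their parameter range requires $s>(2\delta+1)/p$ whenever $p<4$, so it is contained in (9).

Case 1 is (CN, Theorem 3) with the hypotheses that its proof needs. For the $\mathbb L_\theta$ risk, the theorem of Kerkyacharian and Picard assumes moments of order $2\theta$ and a deviation probability $O(\min(a_n^\theta,a_n^2))$; see the restatements in Willer (2005) and Kulik *et al.* (2013). CN apply it with $\theta=4$.

Case 2 shows that four additional moments also repair the statement. Case 3 is what remains true under the printed hypotheses. By Theorem 2 below, its restriction on $s$ is necessary.

## 4 Application I: the density model

### 4.1 Upper bound

Here $Z_1,\dots,Z_n$ are i.i.d. with density $f$. The empirical coefficients are

$$\tilde\alpha_{\tau,k}=\frac1n\sum_{i=1}^n\phi_{\tau,k}(Z_i),\qquad\tilde\beta_{j,k}=\frac1n\sum_{i=1}^n\psi_{j,k}(Z_i). \tag{11}$$

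**Proposition 1** *Fix $B>0$. Build (8) from (11), with $\delta=0$ and $\kappa$ large enough. Under (9), the bound (2) holds with $\delta=0$, uniformly over the densities $f\in B^s_{p,r}(M)$ that vanish outside $[-T,T]$ and are bounded by $B$.*

This recovers (CN, Proposition 1) on a larger range of $(s,p)$.

### 4.2 A counterexample

**Theorem 2** *In the density model, fix $m\ge2$, $\delta\ge0$, $\upsilon\ge2m$, $\gamma>0$ and $B>0$, and let $\kappa$ be large enough. There are coefficient estimators, depending on the sample alone, and constants $C_0,c>0$ with the following property. For every density $f\le B$ vanishing outside $[-T,T]$, assumptions (6) and (7) hold, and for all large $n$,*

$$\mathbb E\|\hat g-g\|_2^2\ge c\,a_n^{\gamma(1-2m/\upsilon)}.$$

The second term in (10) therefore cannot be improved. For $(\upsilon,\gamma)=(4m-4,2)$ it equals $a_n^{(m-2)/(m-1)}$. This contradicts (2), on any Besov ball containing such a density, as soon as $2s>(m-2)(2\delta+1)$. For $m=2$ the risk stays bounded away from zero.

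When $\gamma=2$, the value $\upsilon=4m$ is the smallest for which the second term of (10) is dominated by the first for every $s$.

## 5 Application II: the deconvolution density model

Now $Z_i=X_i+\epsilon_i$, where all the $X_i$ and $\epsilon_i$ are independent. The $X_i$ have unknown density $f$ and the $\epsilon_i$ have known density $h$. Write $\mathcal Fu(x)=\int u(z)e^{-ixz}dz$, and assume that

$$\sup h\le B,\qquad|\mathcal Fh(x)|\ge c(1+x^2)^{-\delta/2},\quad x\in\mathbb R. \tag{12}$$

We use the wavelets without boundary correction, with $\phi,\psi\in\mathcal C^\nu$ for an integer $\nu>\delta+1$. CN do not specify the regularity; this choice makes the following integral converge absolutely. Set

$$\hat\beta_{j,k}=\frac1n\sum_{i=1}^nw_{j,k}(Z_i),\qquad w_{j,k}(z)=\frac1{2\pi}\int\frac{\overline{\mathcal F\psi_{j,k}(x)}}{\mathcal Fh(x)}e^{-ixz}dx, \tag{13}$$

and define $\hat\alpha_{\tau,k}$ in the same way from $\phi_{\tau,k}$.

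**Proposition 2** *With these wavelets, assume (9) and (12), and build (8) from (13) with $\kappa$ large enough. Then (2) holds uniformly over the densities $f\in B^s_{p,r}(M)$ that vanish outside $[-T,T]$.*

This is the rate of (CN, Proposition 2). In both propositions, any $\kappa$ for which (7) holds with $\gamma=2$ is admissible, so the thresholds of CN need not be raised.

## Conclusion and perspectives

The risk of the plug-in estimator is controlled by two moments of the $\mathbb L_2$ loss of $\hat f$, and these can be bounded coefficient by coefficient. The same computation gives the exact worst-case contribution of rare large errors under (6) and (7). We do not claim that the first term in (10) is minimax for $g$. Convolution increases smoothness, and Lemma 1 makes no use of this gain.

## 6 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line and do not depend on $n,j,k$ or $f$.

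**Proof of Lemma 1.** Replace the factors $u$ by $v$ one at a time. This writes $\bigstar_mu-\bigstar_mv$ as a sum over $i=0,\dots,m-1$, whose $i$-th term is the convolution of $u-v$ with $i$ copies of $u$ and $m-1-i$ copies of $v$. Young's inequality $\|u_1\star u_2\|_2\le\|u_1\|_2\|u_2\|_1$ bounds the norm of the sum by

$$\|u-v\|_2\sum_{i=0}^{m-1}\|u\|_1^i\|v\|_1^{m-1-i}\le\|u-v\|_2(\|u\|_1+\|v\|_1)^{m-1}.$$

For (3), the Cauchy–Schwarz inequality gives $\|\hat f\|_1\le\|f\|_1+\sqrt{LD}$. □

**Proof of Lemma 2.** Let $e$ be the quantity being squared. Thresholding moves a number by at most $\lambda$, so $|e|\le\lambda+|\xi|$. If $|\xi|\ge\lambda/2$, this gives $|e|\le3|\xi|$.

If $|\xi|<\lambda/2$, it gives $|e|\le2\lambda$. In this case we also have $|e|\le|\beta|$: either $e=-\beta$, or $|\beta+\xi|\ge\lambda$ and then $|e|=|\xi|<\lambda/2<|\beta|$. □

**Proof of Theorem 1.** If $p>2$, the Hölder inequality and $\operatorname{Card}\Lambda_j\le C2^j$ give (4) with $p=2$ and another constant. We may thus assume $p\le2$.

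Put $\rho=a_n^{2s/(2s+d)}$, so that $a_n\le\rho\le1$, and put $\xi_{j,k}=\hat\beta_{j,k}-\beta_{j,k}$. The Parseval identity and Lemma 2 give $D\le C(Q+U+V)$, where

$$Q=\sum_{j=\tau}^{j_1}\sum_k\min(\beta_{j,k}^2,\sigma_j^2)+\sum_{j>j_1}\sum_k\beta_{j,k}^2,$$

$$U=\sum_k(\hat\alpha_{\tau,k}-\alpha_{\tau,k})^2,\qquad V=\sum_{j=\tau}^{j_1}\sum_k\xi_{j,k}^2\mathbf 1_{\{|\xi_{j,k}|\ge\kappa\sigma_j/2\}}.$$

Hence, by (3),

$$\mathbb E\|\hat g-g\|_2^2\le C\,\mathbb E(D+D^m)\le C\sum_{q\in\{1,m\}}\left(Q^q+\mathbb EU^q+\mathbb EV^q\right). \tag{14}$$

*The deterministic term.* Every summand of $Q$ is at most $C\sigma_j^{2-p}|\beta_{j,k}|^p$. This is clear if $j\le j_1$ or $p=2$. If $j>j_1$ and $p<2$, then $2^j\sigma_j^2>1$ and $s\ge1/p$, so (4) gives $|\beta_{j,k}|\le M2^{-j/2}\le M\sigma_j$, and the claim follows. By (4) and (5), level $j$ therefore contributes at most $C(2^{dj}a_n)^{1-p/2}2^{-jps}$.

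Define the real number $j_0$ by $2^{dj_0}a_n=2^{-2sj_0}=\rho$. A level $j\le j_0$ satisfies $j\le j_1$, so it also contributes at most $C2^j\sigma_j^2=C2^{dj}a_n$. By (9), $b=ps-d(1-p/2)$ is positive. Splitting at $j_0$, we obtain

$$Q\le C\rho\sum_{j\le j_0}2^{-d(j_0-j)}+C\rho\sum_{j>j_0}2^{-b(j-j_0)}\le C\rho.$$

Since $\rho\le1$, also $Q^m\le C\rho$.

*The random terms.* Let $q\in\{1,m\}$, so that $2q\le\upsilon$. The Hölder inequality, (6) and (7) give

$$\mathbb E\left(|\xi_{j,k}|^{2q}\mathbf 1_{\{|\xi_{j,k}|\ge\kappa\sigma_j/2\}}\right)\le C\sigma_j^{2q}a_n^{\gamma(1-2q/\upsilon)}.$$

By the Minkowski inequality and (5),

$$\mathbb EV^q\le C\Big(\sum_{j=\tau}^{j_1}\sum_k\sigma_j^2\Big)^qa_n^{\gamma(1-2q/\upsilon)}\le Ca_n^{\gamma(1-2m/\upsilon)}.$$

The sum $U$ has a fixed number of terms, so (6) gives $\mathbb EU^q\le Ca_n^q\le C\rho$. Substituting these bounds in (14) proves (10).

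Finally, $\gamma(1-2m/\upsilon)\ge1$ in cases 1 and 2. In case 3 this exponent is $(m-2)/(m-1)$, which is at least $2s/(2s+d)$ exactly when $2s\le(m-2)d$. □

The applications and the counterexample need the following standard verification of (6) and (7). Compare Donoho *et al.* (1996) and Fan and Koo (2002).

**Lemma 3** *Let $Z_1,\dots,Z_n$ be i.i.d. with a density bounded by $B$. Suppose that each coefficient estimator at a level $j\le j_1$ is unbiased and has the form $n^{-1}\sum_iw(Z_i)$, where $w$ is real and*

$$\|w\|_2\le C2^{\delta j},\qquad\|w\|_\infty\le C2^{(\delta+1/2)j}.$$

*Then (6) holds for every $\upsilon>0$. For every $\gamma>0$, (7) holds once $\kappa$ is large enough.*

**Proof of Lemma 3.** Since $2^j\le1/a_n$, there is a constant $H$ such that

$$\operatorname{Var}w(Z_1)\le H^2\sigma_j^2/a_n,\qquad|w(Z_1)-\mathbb Ew(Z_1)|\le H\sigma_j/a_n.$$

Bernstein's inequality states that the mean $\xi$ of $n$ i.i.d. centred variables, with variance at most $v$ and modulus at most $R$, satisfies $\mathbb P(|\xi|\ge z)\le2\exp(-nz^2/(2v+2Rz/3))$. Applied to the estimation error, it gives

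$$\mathbb P(|\xi|\ge x\sigma_j)\le2\exp\left(-\frac{x^2\ln n}{2H^2+2Hx/3}\right)\le2n^{-x/(3H)},\qquad x\ge H.$$

Integrating against $\upsilon x^{\upsilon-1}dx$ and using $n\ge3$ yields (6). Taking $x=\kappa/2$ yields (7) for $\kappa\ge\max(2H,6\gamma H)$. □

**Proof of Proposition 1.** The basis functions at level $j$ have $\mathbb L_2$ norm $1$ and are bounded by $C2^{j/2}$. Lemma 3 thus applies to (11), in fact for every $\delta\ge0$. Case 2 of Theorem 1 with $\delta=0$ gives the result. □

**Proof of Theorem 2.** We add a large oscillation to the estimator on a rare event.

*Construction.* Let $n$ be large; for the finitely many other $n$, use (11) unchanged. The rank vector of the sample is uniform on the $n!$ permutations and independent of the order statistics. Let $A$ be the event that it belongs to a fixed set of $\lceil n!\,a_n^\gamma\rceil$ permutations. Then

$$a_n^\gamma\le\mathbb P(A)\le2a_n^\gamma,$$

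and $A$ is independent of the family (11), which is symmetric in the observations.

Let $K\subseteq\Lambda_{j_1}$ index the wavelets of level $j_1$ that carry no boundary correction, so that $\operatorname{Card}K\ge c2^{j_1}$. Put $t=a_n^{-\gamma/\upsilon}$, which tends to infinity, and define

$$\hat\alpha_{\tau,k}=\tilde\alpha_{\tau,k},\qquad\hat\beta_{j,k}=\tilde\beta_{j,k}+t\sigma_{j_1}\mathbf 1_A\mathbf 1_{\{j=j_1,\ k\in K\}}.$$

By Lemma 3, the coefficients (11) satisfy (6) and (7). The added term has $\upsilon$-th moment at most $2\sigma_{j_1}^\upsilon$ and vanishes outside $A$. The new estimators therefore satisfy (6) and (7) too.

*The estimator on $A$.* Put $u=\sigma_{j_1}\sum_{k\in K}\psi_{j_1,k}$. Let $\tilde f$ be the expansion up to level $j_1$ with the coefficients (11) and no thresholding. By (5), (6) and $\|f\|_2^2\le B$, we have $\mathbb E\|\tilde f\|_2^2\le C$.

Thresholding moves each coefficient by at most $\kappa\sigma_j$. Hence (5) gives $\|\hat f-tu\|_2\le\|\tilde f\|_2+C$ on $A$. Since $\tilde f$ is independent of $A$,

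$$\mathbb E\big(\|\hat f-tu\|_1\mid A\big)\le\sqrt L\,\big(\mathbb E\|\tilde f\|_2+C\big)\le C. \tag{15}$$

*A large Fourier coefficient.* The $1$-periodic function $\Psi=\sum_{k\in\mathbb Z}\psi(\cdot-k)$ is nonzero, because $\int\Psi\psi=1$. So one of its Fourier coefficients $\mathcal F\psi(2\pi\ell)$, $\ell\in\mathbb Z$, is nonzero. Fix such an $\ell$ and put $y=2\pi\ell2^{j_1}$. Since $2^{j_1}\sigma_{j_1}^2>2^{-d}$,

$$|\mathcal Fu(y)|=\sigma_{j_1}2^{-j_1/2}\operatorname{Card}(K)\,|\mathcal F\psi(2\pi\ell)|\ge c.$$

With (15), this gives $\mathbb E(|\mathcal F\hat f(y)|\mid A)\ge ct-C$.

The function $\hat g-g$ vanishes outside an interval of length $mL$, and $|\mathcal Fg|\le1$. Therefore

$$\sqrt{mL}\,\|\hat g-g\|_2\ge|\mathcal F(\hat g-g)(y)|\ge|\mathcal F\hat f(y)|^m-1.$$

By Jensen's inequality, $\mathbb E(\|\hat g-g\|_2\mid A)\ge ct^m$ for large $n$. A second application gives

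$$\mathbb E\|\hat g-g\|_2^2\ge c\,\mathbb P(A)\,t^{2m}\ge c\,a_n^{\gamma(1-2m/\upsilon)}.\qquad\square$$

**Proof of Proposition 2.** The density $f\star h$ of $Z_1$ is bounded by $B$. Put $G=\overline{\mathcal F\psi_{j,k}}/\mathcal Fh$. From $|\mathcal F\psi(x)|\le C(1+|x|)^{-\nu}$ and (12),

$$|G(x)|\le C2^{(\delta-1/2)j}(1+2^{-j}|x|)^{\delta-\nu}.$$

As $\nu>\delta+1$, integration and the Plancherel identity give

$$\|w_{j,k}\|_\infty\le\|G\|_1\le C2^{(\delta+1/2)j},\qquad\|w_{j,k}\|_2\le\|G\|_2\le C2^{\delta j}.$$

The function $w_{j,k}$ is real because $G(-x)=\overline{G(x)}$. Since $\mathbb Ee^{-ixZ_1}=\mathcal Ff(x)\mathcal Fh(x)$, the Fubini and Plancherel theorems give

$$\mathbb Ew_{j,k}(Z_1)=\frac1{2\pi}\int\overline{\mathcal F\psi_{j,k}}\,\mathcal Ff=\beta_{j,k}.$$

The same computations hold for $\phi_{\tau,k}$. Lemma 3 and case 2 of Theorem 1 complete the proof. □

## References

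Chesneau, C. and Navarro, F. On the mean integrated squared error of a plug-in estimator for convolutions. Manuscript. (Cited as CN. All statement numbers and comments refer to this version.)

Chesneau, C., Comte, F. and Navarro, F. (2013). Fast nonparametric estimation for convolutions of densities. *Canad. J. Statist.*, 41, 617–636.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, 1, 54–81.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, 3, 215–228.

Donoho, D., Johnstone, I., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.*, 24, 508–539.

Fan, J. and Koo, J.Y. (2002). Wavelet deconvolution. *IEEE Trans. Inform. Theory*, 48, 734–747.

Frees, E. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89, 517–525.

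Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well concentrated bases. *Test*, 9, 283–345.

Kulik, R., Sapatinas, T. and Wishart, J.R. (2013). Multichannel deconvolution with long range dependence: upper bounds on the $L^p$-risk ($1\le p<\infty$). arXiv:1308.1195.

Saavedra, A. and Cao, R. (2000). On the estimation of the marginal density of a moving average process. *Canad. J. Statist.*, 28, 799–815.

Schick, A. and Wefelmeyer, W. (2004). Root $n$ consistent density estimators for sums of independent random variables. *J. Nonparametr. Statist.*, 16, 925–935.

Willer, T. (2005). Deconvolution in white noise with a random blurring function. arXiv:math/0505142.
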